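# A Short Proof of Proper Linear Label Ranking with Bounded Noise and Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Fotakis, Kalavasis, Kontonis and Tzamos showed that linear sorting functions can be learned properly and in polynomial time, in Kendall's Tau distance and in top-$r$ disagreement. Their setting has standard Gaussian features and rankings in which each pair is inverted with probability at most a known $\eta<1/2$. We give a short, self-contained proof of both results in the same setting.

Averaging over a band estimates the direction of each difference of two weight vectors. One linear program turns these directions into a weight matrix. A count of swaps along a random half-circle bounds the top-$r$ error. Beyond elementary probability, we use only textbook concentration bounds and the polynomial-time solvability of linear programs. For fixed $\eta$, with $d$ features and $k$ labels, $O((d+\log(k/\delta))/\epsilon)$ samples suffice for Kendall's Tau error $\epsilon$ with probability $1-\delta$.

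## 1 Introduction

In label ranking, each feature vector $x\in\mathbb R^d$ comes with an ordering of $k\ge2$ labels, and the task is to predict that ordering. A matrix $W\in\mathbb R^{k\times d}$ with rows $W_1,\dots,W_k$ defines the *linear sorting function* (LSF) $\sigma_W$. The ranking $\sigma_W(x)$ lists the labels by decreasing score $W_i\cdot x$, with ties going to the smaller index. We work in the model of [FKKT22].

**Definition 1 (Noisy Linear Label Rankings).** Let $\eta\in[0,1/2)$. A distribution $\mathcal D$ over examples $(x,\sigma)$ is *$\eta$-noisy with target $W^\star$* if:

1. $x$ has the standard Gaussian distribution $\mathcal N_d$;
2. given $x$, each pair of labels is ordered differently by $\sigma$ and $\sigma_{W^\star}(x)$ with probability at most $\eta$.

We consider two losses. The normalized Kendall's Tau (KT) distance $\Delta_{\rm KT}(\sigma,\sigma')$ is the fraction of the $\binom k2$ pairs that $\sigma$ and $\sigma'$ order differently. The top-$r$ disagreement is the indicator of $\sigma_{1..r}\ne\sigma'_{1..r}$, where $\sigma_{1..r}$ is the *ordered* list of the first $r$ labels. A learner is *proper* if it outputs an LSF. As in [FKKT22], the learner is given $\eta$.

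### 1.1 Our Results

We reprove the two learning theorems of [FKKT22].

**Theorem 1 (Proper Learning in KT Distance).** *Let $\eta\in[0,1/2)$ and $\epsilon,\delta\in(0,1)$, and let $\mathcal D$ be as in Definition 1. There is an algorithm that uses*
$$N=O\left(\frac{d+\log(k/\delta)}{\epsilon(1-2\eta)^6}\right)$$
*samples and $\mathrm{poly}(N,k)$ time, and returns a matrix $W$ such that, with probability at least $1-\delta$,*
$$\mathbf E_{x\sim\mathcal N_d}\big[\Delta_{\rm KT}(\sigma_W(x),\sigma_{W^\star}(x))\big]\le\epsilon .$$

**Theorem 2 (Proper Learning in Top-$r$ Disagreement).** *Under the same assumptions, for every $r\in[k]$ there is an algorithm that uses*
$$N=O\left(kr\sqrt{\log(ek/r)}\cdot\frac{d+\log(k/\delta)}{\epsilon(1-2\eta)^6}\right)$$
*samples and $\mathrm{poly}(N)$ time, and returns a matrix $W$ such that, with probability at least $1-\delta$,*
$$\Pr_{x\sim\mathcal N_d}\big[\sigma_W(x)_{1..r}\neq\sigma_{W^\star}(x)_{1..r}\big]\le\epsilon .$$

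These statements imply Theorems 3–6 in the supplement of [FKKT22]. The bounds are slightly better: they hide no logarithms, and $d+\log(k/\delta)$ replaces $d\log(k/\delta)$. We do not revisit that paper's distribution-free lower bound or its remark on log-concave marginals.

### 1.2 Our Techniques

We keep the plan of [FKKT22]: learn the pairwise directions, fit a matrix to them, and convert angles into ranking error. What changes is how each step is carried out.

**Pairwise directions.** The earlier proof imports the halfspace learner of [ZSA20]. For Gaussian features, a simple averaging iteration with a single invariant suffices, and we prove this in full.

**Fitting a matrix.** The earlier proof runs the ellipsoid method on a second-order cone program. It must therefore show that the feasible region contains a ball that is not too small. This takes a cover of the sphere, anti-concentration, a VC bound and a bit-complexity estimate for an auxiliary system.

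We observe that the cone is needed only up to a constant factor. Tangents to a parabola give such an approximation, and the fitting problem becomes a linear program. We then need only its feasibility, which a large multiple of $W^\star$ certifies.

**From angles to top-$r$ error.** The earlier proof moves one normal vector at a time, differentiates the disagreement probability, and bounds the resulting Gaussian surface integrals, using [Naz03] for $r=1$.

We leave the matrix fixed and rotate $x$. During half a turn each pair of labels swaps at most once, so the top-$r$ list changes at most $kr$ times. It follows that few points have a near-tie involving a top label. At the remaining points, disagreement is a planar Gaussian tail event. The argument treats all $r$ at once and takes no limits.

### 1.3 Related Work

The model, the theorems and the three-step plan are due to [FKKT22], whose proof is the only earlier one we know.

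*Halfspaces.* Restricting to a band around the current hyperplane is the localization method; see [ABL17]. Its use with bounded noise is developed in [YZ17, ZSA20, DKTZ20, ZL21]. Lemma 4 is a batch version of this method, and we claim no new idea in it. The bound of [ZSA20] has a better dependence on $\eta$ when $\epsilon$ is small.

*Polyhedral approximation.* Small linear approximations of the second-order cone go back to Ben-Tal and Nemirovski [BN01]. The coordinatewise formulation in Claim 5 follows Vielma, Dunning, Huchette and Lubin [VDHL17].

*Rotations and swaps.* Counting sign changes along a Gaussian circle is Kane's method for bounding noise sensitivity and surface area [Kan11]. The count of $kr$ swaps is the classical argument for planar $(\le r)$-sets [GP84, AG86]. Related boundary estimates for thresholds of halfspaces were recently obtained by random thinning [QYZZ26]; we do not use them.

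*Multiclass learning.* Diakonikolas, Iakovidis and Ma [DIM26] give improper pairwise learners for multiclass linear classifiers under Gaussian marginals. They also show that matching pairwise directions can force exponentially different scales among the rows. Our linear program needs no bound on these scales.

## 2 Notation and Preliminaries

Put $\beta=1-2\eta$. Norms are Euclidean and logarithms are natural. We write $i\succ_\sigma j$ if $\sigma$ places $i$ above $j$. The angle between two vectors is $\theta(z,z')$, with the conventions $\theta(0,0)=0$ and $\theta(0,z)=\theta(z,0)=\pi$ for $z\ne0$. For two matrices, let
$$d_{\rm angle}(U,V)=\max_{i<j}\theta(U_i-U_j,\,V_i-V_j).$$
We use the numerical bound $\Pr[\mathcal N_1<-1]>1/7$. Algorithms may draw Gaussian variables, and they process the real-valued samples at unit cost per arithmetic operation.

**Fact 1 (Linear Programming; [Kha79], [Sch86, Theorem 13.4]).** *Given a system of linear inequalities with rational coefficients, one can find a solution, or report that none exists, in time polynomial in its encoding length.*

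**Fact 2 (Concentration).** *Let $z\sim\mathcal N_d$, and let $y\in\{\pm1\}$ have an arbitrary joint distribution with $z$. The average $g$ of $n$ independent copies of $yz$ satisfies*
$$\Pr\big[\|g-\mathbf E[yz]\|>s\big]\le2\cdot5^d e^{-cns^2}$$
*for all $s>0$, where $c>0$ is an absolute constant.*

Indeed, $|y\,a\cdot z|=|a\cdot z|$, so $y\,a\cdot z$ is sub-Gaussian with an absolute constant for every unit vector $a$. Apply Hoeffding's inequality for sub-Gaussian variables to each $a$ in a $1/2$-net of the sphere of size at most $5^d$, and take a union bound [Ver18, Sections 2.6, 4.2 and 4.4].

## 3 Learning LSFs in Kendall's Tau Distance

Both theorems rest on the following recovery guarantee.

**Proposition 3 (Recovering the Angles).** *Let $\gamma,\delta\in(0,1)$ and let $\mathcal D$ be as in Definition 1. Using $N=O\big((d+\log(k/\delta))/(\gamma\beta^6)\big)$ samples and $\mathrm{poly}(N,k)$ time, one can compute a matrix $W$ that satisfies $d_{\rm angle}(W,W^\star)\le\gamma$ with probability at least $1-\delta$.*

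*Proof of Theorem 1.* Take $\gamma=\epsilon$. By rotational symmetry, $\sigma_W(x)$ and $\sigma_{W^\star}(x)$ order the pair $i,j$ differently with probability at most $\theta(W_i-W_j,W_i^\star-W_j^\star)/\pi\le\epsilon$. Average over the pairs. ∎

### 3.1 Learning a Single Direction

**Lemma 4 (Halfspaces with Bounded Noise).** *Let $u\in\mathbb R^d$ be a unit vector and let $\alpha,\delta\in(0,1)$. Suppose that $x\sim\mathcal N_d$, $y\in\{\pm1\}$ and $\mathbf E[y\mid x]\operatorname{sgn}(u\cdot x)\ge\beta$ almost surely. Then* `BandAverage` *uses*
$$O\left(\frac{d+\log(1/(\beta\delta))}{\alpha\beta^5}\right)$$
*samples and polynomial time, and returns $v$ with $\|v-u\|\le\alpha$ with probability at least $1-\delta$.*

> **Algorithm 1:** `BandAverage`. Here $C$ is a large absolute constant.
>
> 1. Append an independent $\mathcal N_1$ coordinate to every $x$. Set $w=(0,\dots,0,1)$ and $\rho=\sqrt2$.
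> 2. While $\rho>\alpha$:
>    - Set $b=\beta\rho/6$, $\ \delta_\rho=\delta\beta^2\alpha/(24\rho)$ and $n=\lceil C\beta^{-2}(d+\log(1/\delta_\rho))\rceil$.
>    - Draw $\lceil4n/b\rceil$ fresh examples and keep those with $|w\cdot x|\le b$.
>    - Let $g$ be the average of $y\,(x-(w\cdot x)w)$ over the kept examples, or $0$ if there are none.
>    - Update $w\leftarrow(w+bg)/\|w+bg\|$ and $\rho\leftarrow\rho\sqrt{1-\beta^2/12}$.
> 3. Return the first $d$ coordinates of $w$.

*Proof.* Append a zero coordinate to $u$. The noise condition is unchanged, and initially $\|w-u\|=\sqrt2$. We show that each round preserves the invariant $\|w-u\|\le\rho$, except with probability $\delta_\rho$. Fix $w$ at the start of a round, and assume that $D=\|w-u\|\le\rho$.

**The mean.** Let $\mathbf E_B$ denote expectation conditioned on the band $|w\cdot x|\le b$. Put $z=x-(w\cdot x)w$ and $G=\mathbf E_B[yz]$. In the band, $z$ is still a standard Gaussian on $w^\perp$ and is independent of the symmetric variable $w\cdot x$. Hence $\|G\|\le\sqrt{2/\pi}$, and
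$$G\cdot u\ \ge\ \mathbf E_B[y\,u\cdot x]-b\ \ge\ \beta\,\mathbf E_B|u\cdot x|-b\ \ge\ \beta\,\mathbf E_B|u\cdot z|-b .$$
The second inequality is the noise condition. The third is Jensen's inequality, since $\mathbf E_B[u\cdot x\mid z]=u\cdot z$. The angle $\psi=\theta(w,u)$ is at most $\pi/2$, so
$$\mathbf E_B|u\cdot z|=\sqrt{2/\pi}\,\sin\psi=\sqrt{2/\pi}\,D\cos(\psi/2)\ge D/\sqrt\pi\ge0.55\,D .$$

**The estimate.** Since $b<1/4$, the band has probability at least $b/2$. By the Chernoff bound, at least $n$ examples are kept, except with probability $e^{-n/4}$. Given which examples are kept, they are independent draws conditioned on the band. For large $C$, Fact 2 applied in $w^\perp$ therefore gives $\|g-G\|\le\beta/20$, with total failure probability at most $\delta_\rho$.

On this event $\|g\|\le1$. Moreover, $g-G$ is orthogonal to $w$, so
$$g\cdot u=G\cdot u+(g-G)\cdot(u-w)\ge\beta D/2-b .$$

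**The update.** Using $g\perp w$, we obtain
$$\|w+bg-u\|^2=D^2-2b\,g\cdot u+b^2\|g\|^2\le D^2-\beta bD+3b^2 .$$
The right side is convex in $D\in[0,\rho]$. It equals $\beta^2\rho^2/12$ at $D=0$ and $(1-\beta^2/12)\rho^2$ at $D=\rho$, and the second value is the larger. Since $\|w+bg\|\ge1$, normalizing is projection onto the unit ball, which cannot increase the distance to $u$. So the invariant is preserved.

**The totals.** The values of $\rho$ used in the rounds form a geometric progression above $\alpha$. Thus
$$\sum\alpha/\rho\le24/\beta^2\qquad\text{and}\qquad\sum\sqrt{\alpha/\rho}\le48/\beta^2 .$$
The first bound gives $\sum\delta_\rho\le\delta$. A round uses
$$O\Big(\frac1{\alpha\beta^3}\cdot\frac\alpha\rho\Big(d+\log\frac1{\beta\delta}+\log\frac\rho\alpha\Big)\Big)$$
samples, and summing with $\log(\rho/\alpha)\le\sqrt{\rho/\alpha}$ gives the stated total. At termination $\|w-u\|\le\alpha$, and deleting the last coordinate does not increase this distance. ∎

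### 3.2 The Proof of Proposition 3: One Linear Program

We first assume that the rows of $W^\star$ are distinct; Section 3.3 removes this assumption.

Let $P$ be the set of pairs $(h,\lambda)\in\mathbb R^d\times\mathbb R$ for which some $s\in\mathbb R^d$ satisfies the linear inequalities
$$\sum_{a=1}^d s_a\le\lambda,\qquad s_a\ge2th_a-t^2\lambda\quad\text{for all }a\in[d],\ t\in\{-1,-1+\tfrac1d,\dots,1\}.$$

**Claim 5.** *Let $\lambda>0$. If $\|h\|\le\lambda$, then $(h,\lambda)\in P$. If $(h,\lambda)\in P$, then $\|h\|\le2\lambda$.*

*Proof.* By homogeneity, take $\lambda=1$. The constraints on $s_a$ then read $s_a\ge h_a^2-(h_a-t)^2$. If $\|h\|\le1$, choose $s_a=h_a^2$.

Conversely, suppose that $s$ satisfies the inequalities. The choice $t=0$ gives $s_a\ge0$ for all $a$, and hence $s_a\le1$. The choices $t=\pm1$ then give $|h_a|\le1$. So some grid point $t$ lies within $1/(2d)$ of $h_a$, and $h_a^2\le s_a+1/(4d^2)$. Summing over $a$ gives $\|h\|^2\le1+1/(4d)\le4$. ∎

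Let $\alpha=1/\lceil5/\gamma\rceil$. For $i<j$, let $y_{ij}=1$ if $i\succ_\sigma j$, and let $y_{ij}=-1$ otherwise.

> **Algorithm 2:** `FitLSF`.
>
> 1. For each $i<j$, run `BandAverage` on the examples $(x,y_{ij})$ with accuracy $\alpha/2$ and failure probability $\delta/k^2$. All runs use the same sample. Round each output coordinate to the nearest multiple of $\alpha/d$, obtaining $v_{ij}$.
> 2. Find a matrix $W$ and scalars $\lambda_{ij}$ such that
> $$\lambda_{ij}\ge1,\qquad\Big(\frac{W_i-W_j-\lambda_{ij}v_{ij}}{\alpha},\ \lambda_{ij}\Big)\in P\qquad\text{for all }i<j.\tag{LP}$$
> 3. Return $W$, or the zero matrix if (LP) is infeasible.

By Definition 1, the examples $(x,y_{ij})$ satisfy the hypothesis of Lemma 4 with
$$u_{ij}=\frac{W_i^\star-W_j^\star}{\|W_i^\star-W_j^\star\|}.$$
Rounding moves a vector by at most $\alpha/2$. So, with probability at least $1-\delta/2$, we have $\|v_{ij}-u_{ij}\|\le\alpha$ for all $i<j$. Assume that this event holds.

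**Feasibility.** Let $W$ be a positive multiple of $W^\star$ so large that every $\lambda_{ij}:=\|W_i-W_j\|$ is at least $1$. Then
$$\|W_i-W_j-\lambda_{ij}v_{ij}\|=\lambda_{ij}\|u_{ij}-v_{ij}\|\le\alpha\lambda_{ij},$$
so (LP) holds by Claim 5.

**Accuracy.** For any solution of (LP), Claim 5 gives
$$\Big\|\frac{W_i-W_j}{\lambda_{ij}}-u_{ij}\Big\|\le2\alpha+\|v_{ij}-u_{ij}\|\le3\alpha<1 .$$
Hence $\theta(W_i-W_j,u_{ij})\le\arcsin(3\alpha)\le5\alpha\le\gamma$.

**Cost.** With its auxiliary variables $s$, the system (LP) has $O(k^2d^2)$ inequalities. Its coefficients are rationals of $O(\log(d/\alpha))$ bits, so Fact 1 solves it in polynomial time. The number of samples is
$$O\left(\frac{d+\log(k/(\beta\delta))}{\alpha\beta^5}\right).\tag{1}$$
This is within the claimed bound, which proves the proposition for distinct rows. ∎

### 3.3 Equal Rows

For a general $W^\star$, we detect the equal rows before solving (LP). Run Step 1 with $\alpha=1/\lceil\max(5/\gamma,11/\sqrt\beta)\rceil$. With probability at least $1-\delta/2$, we still have $\|v_{ij}-u_{ij}\|\le\alpha$ for every pair of distinct rows.

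Fix $i<j$ and drop the subscripts. The event $A=\{v\cdot x\le-\|v\|\}$ has probability at least $1/7$. Let $\mu=\mathbf E[y\mathbf 1_A]$.

- If $W_i^\star=W_j^\star$, the target always ranks $i$ above $j$. Hence $\mu\ge\beta/7$.
- Otherwise $\|v\|\ge1/2$, so $A$ and $u\cdot x>0$ together force $(u-v)\cdot x>1/2$. By Chebyshev's inequality, this has probability at most $4\alpha^2$. Hence
$$\mu\le-\beta\Pr[A]+2\Pr[A,\ u\cdot x>0]\le-\beta/7+8\alpha^2\le-\beta/14 .$$

By Hoeffding's inequality, $O(\beta^{-2}\log(k/\delta))$ fresh examples determine the signs of all the $\mu$'s with probability at least $1-\delta/2$. For each pair with $\mu>0$, replace its constraints in (LP) by $W_i=W_j$. A large multiple of $W^\star$ remains feasible, and the accuracy argument is unchanged for the other pairs.

Finally, $1/\alpha=O(1/(\gamma\sqrt\beta))$ and $\log(1/\beta)\le1/\sqrt\beta$. So (1) is $O\big((d+\log(k/\delta))/(\gamma\beta^6)\big)$, and Proposition 3 holds in general. ∎

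## 4 Learning LSFs in Top-$r$ Disagreement

It remains to convert angles into top-$r$ error.

**Lemma 6 (Top-$r$ Disagreement).** *For all $U,V\in\mathbb R^{k\times d}$ and $r\in[k]$,*
$$\Pr_{x\sim\mathcal N_d}\big[\sigma_U(x)_{1..r}\ne\sigma_V(x)_{1..r}\big]\le10\,kr\sqrt{\log(ek/r)}\;d_{\rm angle}(U,V).$$

*Proof of Theorem 2.* Apply Proposition 3 with $\gamma=\epsilon/\big(10kr\sqrt{\log(ek/r)}\big)$, and then apply Lemma 6. ∎

We will use the following description of disagreement:
$$\sigma_{1..r}\ne\sigma'_{1..r}\iff\text{there are } i\in\sigma_{1..r}\text{ and } j\text{ with } i\succ_\sigma j\text{ and } j\succ_{\sigma'}i.\tag{2}$$
For the forward direction, let $i$ and $j$ be the labels of $\sigma$ and $\sigma'$ at the first position where the rankings differ. For the converse, equal top-$r$ lists would place the same labels above $i$.

### 4.1 Counting Swaps on a Half-Circle

Let $x,x'\sim\mathcal N_d$ be independent, and put $x_t=x\cos t+x'\sin t$.

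**Claim 7 (Small Rotations).** *For every $V$ and every $\phi\in(0,\pi/2)$,*
$$\Pr\big[\sigma_V(x)_{1..r}\ne\sigma_V(x_\phi)_{1..r}\big]\le kr\phi .$$

*Proof.* Let $m=\lfloor\pi/\phi\rfloor\ge1/\phi$, and consider the rankings $\sigma^s=\sigma_V(x_{s\phi})$ for $s=0,\dots,m$. Almost surely, distinct rows have distinct scores at all these points.

If $V_i\ne V_j$, the sinusoid $t\mapsto(V_i-V_j)\cdot x_t$ has exactly one zero in $[0,\pi]$. If $V_i=V_j$, the order of $i$ and $j$ is fixed. So every pair swaps at most once along the sequence. Let $a_j(s)$ be the number of labels above $j$ in both $\sigma^0$ and $\sigma^s$. It follows that $a_j(s)$ is nonincreasing in $s$.

Suppose that the top-$r$ list changes from $\sigma^s$ to $\sigma^{s+1}$. By (2), applied with $\sigma=\sigma^{s+1}$, some $j\in\sigma^{s+1}_{1..r}$ has just overtaken some label $i$. This is the only swap of that pair, so $i$ was above $j$ in $\sigma^0$. Thus $a_j$ strictly decreases at this step, to a value in $\{0,\dots,r-1\}$. This can happen at most $r$ times for each $j$, so at most $kr$ of the $m$ steps change the list.

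Each pair $(x_{s\phi},x_{(s+1)\phi})$ has the same distribution as $(x,x_\phi)$. Taking expectations shows that the probability in the claim is at most $kr/m\le kr\phi$. ∎

### 4.2 The Proof of Lemma 6

Let $\theta=d_{\rm angle}(U,V)$. The lemma is trivial if $\theta=0$ or $\theta\ge1$, so assume that $0<\theta<1$. Then $U_i=U_j$ exactly when $V_i=V_j$, and both LSFs order such a pair alike. For every other ordered pair, let $\nu_{ij}=(V_i-V_j)/\|V_i-V_j\|$.

By (2), if the top-$r$ lists differ, then almost surely there are $i\in\sigma_V(x)_{1..r}$ and $j$ with
$$\nu_{ij}\cdot x>0>(U_i-U_j)\cdot x.\tag{3}$$
Put $L=\sqrt{2\log(ek/r)}$ and $\tau=L\theta$. We distinguish whether the margin $\nu_{ij}\cdot x$ is at most $\tau$.

**Small margins.** Let $S$ be the set of points $x$ such that $0<\nu_{ij}\cdot x\le\tau$ for some $i\in\sigma_V(x)_{1..r}$ and some $j$. Fix $x\in S$ and such a pair, and take $\phi=\arctan\tau\le\tau$. With probability at least $1/7$ over $x'$, we have $\nu_{ij}\cdot x'<-1$. In that case
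$$\nu_{ij}\cdot x_\phi=\cos\phi\,(\nu_{ij}\cdot x+\tau\,\nu_{ij}\cdot x')<0,$$
so $\sigma_V(x)_{1..r}\ne\sigma_V(x_\phi)_{1..r}$ by (2). Claim 7 now gives $\Pr[S]\le7kr\tau$.

**Large margins.** Fix an ordered pair $(i,j)$. If $\nu_{ij}$ and $U_i-U_j$ point in the same direction, then (3) is impossible. Otherwise, project $x$ onto the plane that they span. The projection has a uniform direction and an independent length $R$, with $\Pr[R>L]=e^{-L^2/2}$.

Condition (3) confines the direction to a sector of angle at most $\theta$, one side of which lies on the line $\nu_{ij}\cdot x=0$. In this sector $\nu_{ij}\cdot x\le R\theta$, so a margin above $\tau$ requires $R>L$. Therefore
$$\Pr\big[\text{(3) holds and }\nu_{ij}\cdot x>\tau\big]\le\frac{\theta}{2\pi}\,e^{-L^2/2}=\frac{\theta r}{2\pi ek}.$$

We sum this over fewer than $k^2$ ordered pairs and add $\Pr[S]$. The top-$r$ lists differ with probability at most
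$$7\sqrt2\,kr\theta\sqrt{\log(ek/r)}+\frac{kr\theta}{2\pi e}\ \le\ 10\,kr\theta\sqrt{\log(ek/r)}.\qquad∎$$

## References

[ABL17] P. Awasthi, M.-F. Balcan and P. M. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM* 63, 2017.

[AG86] N. Alon and E. Győri. The number of small semispaces of a finite set of points in the plane. *J. Combin. Theory Ser. A* 41, 1986.

[BN01] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[DIM26] I. Diakonikolas, G. Iakovidis and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.

[FKKT22] D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Linear label ranking with bounded noise. *NeurIPS*, 2022, with supplementary material.

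[GP84] J. E. Goodman and R. Pollack. On the number of $k$-subsets of a set of $n$ points in the plane. *J. Combin. Theory Ser. A* 36, 1984.

[Kan11] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20, 2011.

[Kha79] L. G. Khachiyan. A polynomial algorithm in linear programming. *Dokl. Akad. Nauk SSSR* 244, 1979.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Springer, 2003.

[QYZZ26] M. Qin, P. Yao, M. Zhao and H. Zhou. Fooling thresholds of halfspaces. arXiv:2609.21329, 2026.

[Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[VDHL17] J. P. Vielma, I. Dunning, J. Huchette and M. Lubin. Extended formulations in mixed integer conic quadratic programming. *Math. Program. Comput.* 9, 2017.

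[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YZ17] S. Yan and C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. *NeurIPS*, 2017.

[ZL21] C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*, 2021.

[ZSA20] C. Zhang, J. Shen and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*, 2020.
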